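# Ergodicity Threshold, Convergence and Perturbation Bounds for $M_t/M_t/1$ Queue with Balking, Repairs and Vanishing Catastrophe Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we find how much overload a nonstationary queue with catastrophes can absorb. The intensities are bounded and nondegenerate on average, but otherwise arbitrary functions of time. The catastrophe intensity in state $n$ is $c_n\gamma(t)$, where $c_n\to0$ in an arbitrary way. Put $\kappa=\liminf (c_1+\dots+c_n)/\log n$. We prove that catastrophes act as an additional server of rate $\kappa\gamma(t)$. The queue-length process is weakly ergodic and tight if the upper Bohl mean of $\lambda\beta-\mu-\kappa\gamma$ is negative, and it is not tight if this mean is positive. In the stable region we find the exact tail exponent and power bounds on the rate of convergence, with exponents that are optimal for this class. We also obtain perturbation bounds, provided that the catastrophe intensities are reduced by at most a small fraction. The results cover several servers and batches of bounded size.

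## 1 Introduction

A queue that is occasionally emptied by a failure can remain stable even when customers arrive faster than they are served. A packet buffer cleared by restarts is a typical example. In such systems the traffic changes with time, and the risk of failure depends on the queue length. The basic question is how much overload given catastrophes can absorb.

For constant intensities, the $M/M/1$ queue with catastrophes and repairs was solved by Krishna Kumar et al. [2], and Tarabia [3] added balking. For a homogeneous chain that can only grow by one or collapse, the invariant measure is an explicit product. Goncalves and Huillet [4] studied such chains with collapse probability asymptotic to $\alpha/n$, where positive recurrence holds exactly for $\alpha>1$ and the tail is a power. This is the closest stationary precedent for our threshold.

Nonstationary queues have been studied by the logarithmic norm method, see Granovsky and Zeifman [5]. Zeifman, Satin, Kovalev and Ammar [1] applied it to the $M_t/M_t/1$ queue with balking, repairs and state-dependent catastrophe intensities $\gamma_n(t)$. Related models are treated in [6, 7, 8], and general perturbation bounds in [9, 10]. The explicit conditions in [1, 6, 7, 8] are sufficient ones, and they are of two kinds: either $\inf_n\gamma_n(t)$ is large enough, or service outweighs arrivals. They do not cover an overloaded queue with $\inf_n\gamma_n(t)=0$.

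Here we determine the exact balance between these two mechanisms. Let the intensities be bounded and nondegenerate on average, and let $\gamma_n(t)=c_n\gamma(t)$ with $c_n\to0$. Put
$$\kappa=\liminf_{n\to\infty}\frac{c_1+\dots+c_n}{\log n},\qquad v^*=\lim_{T\to\infty}\ \sup_{s\ge0}\ \frac{\int_s^{s+T}(\lambda\beta-\mu)}{\int_s^{s+T}\gamma}.$$
We prove that **the queue is weakly ergodic and tight if $v^*<\kappa$, and is not tight if $v^*>\kappa$.** No periodicity in $t$ and no regularity in $n$ is assumed. For $0<v^*<\kappa<\infty$ put $\alpha=\kappa/v^*$. Then, up to arbitrarily small losses in the exponents:

* The tail exponent is exactly $\alpha-1$. The mean is bounded for $\alpha>2$ and unbounded for $\alpha<2$.
* The convergence exponent is $\alpha-1$ for periodic intensities and at least $(\alpha-1)/2$ in general. The second value is attained.
* For perturbations that reduce catastrophes by at most a small fraction, a linear bound holds if $\alpha>2$ in the periodic case and if $\alpha>3$ in general. Both thresholds are optimal, and below them we find the optimal Hölder exponents.

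The case $v^*=\kappa$ is covered only by a less explicit criterion (Theorem 1). We do not compute the multiplicative constants.

The difficulty is that $c_n$ may vanish on very long intervals, in which varying traffic can hold the queue, and the process need not be stochastically monotone. We therefore estimate the state probabilities pointwise, using a time-reversed walk. The main step shows that the time this walk spends near a barrier is bounded uniformly over all intensities (Lemma 2). This allows averaging in time at a single level (Lemmas 3 and 4). The other tools are standard: the Feynman–Kac formula, Doeblin's argument, Bohl means [11] and the Poisson identity underlying Chen's method [12].

Section 2 introduces the model and the reversed walk. Section 3 contains the ergodicity conditions. Sections 4 and 5 treat the rate of convergence and perturbations, and Section 6 gives examples.

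## 2 Model Description and Basic Notions

The state $X(t)$ is either $r$ (the server is under repair) or the number $n\ge0$ of customers. We count $r$ as $-1$ when ordering states, and as $0$ in the mean $E(t,j)=E\{X(t)\mid X(0)=j\}$.

In the model of [1], the transition $n\to n+1$ has intensity $\lambda(t)$ for $n<k$ and $\lambda(t)\beta(t)$ for $n\ge k$. Service has intensity $\mu(t)$, a catastrophe $n\to r$ has intensity $\gamma_n(t)$, and a repair $r\to0$ has intensity $\eta(t)$.

We work in a wider class. Throughout, there are $L\ge1$ and integers $k\ge b\ge1$ such that:

**(A1)** The intensities are measurable, and the total intensity out of each state is at most $L$. The only transition from $r$ is to $0$. Apart from catastrophes, all jumps have length at most $b$.

**(A2)** For $n\ge k$ and $0<|j|\le b$, the jump $n\to n+j$ has intensity $a_j(t)$, independent of $n$.

**(A3)** The intensity of each transition $r\to0$, $n\to n+1$, $n+1\to n$ ($n\ge0$) has integral at least $1/L$ over every interval $[i,i+1]$, $i=0,1,\dots$

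The time unit is arbitrary. Put $d(t)=\sum_j ja_j(t)$ and $\ell=k+b-1$. For the model of [1] we have $b=1$, $\ell=k$ and $d=\lambda\beta-\mu$.

Let $\|\cdot\|$ be the $l_1$-norm, and let $U(t,s)$ be the Cauchy operator of the forward Kolmogorov system
$$\mathbf p'(t)=A(t)\mathbf p(t).\tag{2.1}$$
It is a contraction in $l_1$. For $n>\ell$ the system reads
$$p_n'=\sum_j a_j(t)(p_{n-j}-p_n)-\gamma_n(t)p_n.\tag{2.2}$$

The process is *weakly ergodic* if $\|\mathbf p^*(t)-\mathbf p^{**}(t)\|\to0$ for all initial distributions. It is *tight* if $\sup_tP(X(t)>R)\to0$ as $R\to\infty$ for every initial distribution. We call it *ergodic* if it has both properties. Tightness matters here, since even the overloaded $M/M/1$ queue is weakly ergodic.

The letter $K$ denotes constants that may change from line to line and do not depend on the time or level variables. The unit mass at $j$ is $\mathbf e_j$.

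**Lemma 1.** *Let $R\ge\ell$ be an integer, $h=R+2$ and $\rho=e^{-Lh}L^{-R-1}$. Then $P(X(s+h)=m\mid X(s)=n)\ge\rho$ for all $s$, $n\le R$ and $0\le m\le R$. Every solution $\mathbf f$ of (2.1) with zero sum satisfies*
$$\|\mathbf f(t)\|\le(1-\rho)^{\lfloor (t-s)/h\rfloor}\|\mathbf f(s)\|+2\sup_{s\le s'\le t}\sum_{n>R}|f_n(s')|.\tag{2.3}$$

**Proof.** The interval $[s,s+h]$ contains $R+1$ intervals $[i,i+1]$. Make the required unit steps in separate such intervals, and no other jumps. This has probability at least $\rho$.

Put $z=\sum_{n>R}|f_n(s)|$. The positive and negative parts of $\mathbf f(s)$ each have mass at least $\|\mathbf f(s)\|/2-z$ on the states $n\le R$. At least a fraction $\rho$ of this mass cancels in state $0$ at time $s+h$. Thus $\|\mathbf f(s+h)\|\le(1-\rho)\|\mathbf f(s)\|+2\rho z$, and we iterate. ∎

**The reversed walk.** Fix $t$ and $n$, and write $\tilde\varphi(u)=\varphi(t-u)$ for any function of time. Let $Y(u)$, $0\le u\le t$, be the walk on $\mathbb Z$ that starts at $n$ and jumps by $-j$ with intensity $\tilde a_j(u)$. While above $\ell$, it is killed with intensity $\tilde\gamma_{Y(u)}(u)$. For $m\ge\ell$ put
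$$\tau_m=\inf\{u:Y(u)\le m\},\qquad \Gamma(u)=\int_0^u\tilde\gamma_{Y(u')}(u')\,du',\qquad Q_n^m(t)=E\big[e^{-\Gamma(\tau_m)};\ \tau_m\le t\big],$$
and $Q_n=Q_n^\ell$. Thus $Q_n^m$ is the probability of descending to level $m$ or below alive.

Let $\mathbf f$ solve (2.1). By (2.2) and Dynkin's formula, $f_{Y(u)}(t-u)e^{-\Gamma(u)}$ is a bounded martingale up to time $\tau_\ell$. Hence, for $n>\ell$ and $s\le t$,
$$f_n(t)=E\big[f_{Y(\tau)}(t-\tau)e^{-\Gamma(\tau)}\big],\qquad \tau=\min(\tau_\ell,t-s).\tag{2.4}$$
Note that $Y(\tau_\ell)\in[k,\ell]$. Define $(V(t,s)\mathbf f)_n=E[f_{Y(t-s)}e^{-\Gamma(t-s)};\ \tau_\ell>t-s]$ for $n>\ell$. Then $V(t,s)=V(t,s')V(s',s)$ for $s\le s'\le t$, and (2.4) gives
$$|f_n(t)|\le\big(V(t,s)|\mathbf f(s)|\big)_n+\|\mathbf f(s)\|\,Q_n(t).\tag{2.5}$$

Over a time window of length $T\ge1$, the unkilled walk decreases by $Z=\sum_jjN_j$, where the $N_j$ are independent Poisson variables. We write $J=\sum_jN_j$, $N=N_1$ and $\Lambda=EN\ge(T-2)/L$. Since $Ee^J\le e^{2LT}$, we have
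$$P(bJ\ge y)^{1/2}\le\psi_T(y):=\min\big(1,e^{LT-y/(2b)}\big),\qquad \sum_{z\in\mathbb Z}(1+|z|)^3\psi_T(|z|-bT)\le KT^4.\tag{2.6}$$
We also use the Chernoff bound $P(|N-\Lambda|>\zeta\Lambda)\le2e^{-\zeta^2\Lambda/3}$ for $0<\zeta\le1$.

## 3 Ergodicity conditions

**General criterion.** We first impose no structure on $\gamma_n(t)$.

**Theorem 1.** *Under (A1)–(A3), ergodicity and tightness are both equivalent to*
$$\lim_{R\to\infty}\ \sup_{t\ge0}\ \sum_{n>R}Q_n(t)=0.\tag{3.1}$$

**Proof.** Tightness implies weak ergodicity by (2.3).

Let $X$ be tight, and start it from the uniform distribution on $[k,\ell]$. Choose $R$ with $P(X(s)\le R)\ge1/2$ for all $s$. For $m\in[k,\ell]$ we have $p_m(s)\ge\rho/2$ if $s\ge h$, by Lemma 1, and $p_m(s)\ge e^{-Lh}/b$ if $s\le h$. So (2.4) gives $Q_n(t)\le Kp_n(t)$, and (3.1) follows.

Conversely, assume (3.1). By (2.5), the distributions of the process started at any time from a state $m\le\ell$ form a tight family. For $m>\ell$ we have $P(X(1)=m\mid X(0)=k)>0$, so the same is true when it is started from $m$ at time $1$. Averaging over the law of $X(1)$ proves tightness on $[1,\infty)$. On $[0,1]$ it follows from the continuity of $\mathbf p(t)$. ∎

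**Corollary 1.** *Let $b=1$. Suppose that a queue with constant intensities $a_1^\circ,a_{-1}^\circ,\gamma_n^\circ$ is ergodic. Then so is every queue satisfying (A1)–(A3) with the same $k$ and with $a_1(t)\le a_1^\circ$, $a_{-1}(t)\ge a_{-1}^\circ$, $\gamma_n(t)\ge\gamma_n^\circ$.*

**Proof.** For the stationary queue, $Q_n(t)$ increases to a limit $q_n$, and (3.1) means that $\sum q_n<\infty$. We have $q_k=1$ and
$$a_1^\circ(q_{n-1}-q_n)+a_{-1}^\circ(q_{n+1}-q_n)=\gamma_n^\circ q_n,\qquad n>k.$$
The walk skips no levels, so $q_n$ is nonincreasing. Therefore $q_{Y(u)}e^{-\Gamma(u)}$ is a supermartingale up to $\tau_k$ for the nonstationary walk, and $Q_n(t)\le q_n$. ∎

**Explicit threshold.** We use two conditions on the catastrophes.

**(C1)** There are numbers $c_n\ge0$ and a measurable function $0\le\gamma(t)\le L$ such that, for all integers $i\ge0$ and $n\ge1$,
$$\int_i^{i+1}\gamma\ge\frac1L,\qquad \int_i^{i+1}\gamma_n=c_n\int_i^{i+1}\gamma.$$

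This includes $\gamma_n(t)=c_n\gamma(t)$, and also all 1-periodic $\gamma_n(t)$, with $\gamma\equiv1$. Put $C_n=c_1+\dots+c_n$ and $\kappa=\liminf C_n/\log n$.

**(C2)** For every $\varepsilon>0$, replacing $c_n$ by $\min(c_n,\varepsilon)$ does not change $\kappa$.

Condition (C2) holds if $c_n\to0$. Since $c_n\le L^2$, it also holds whenever $\kappa=0$ or $\kappa=\infty$.

For a bounded function $\varphi$, the *upper Bohl mean*
$$\mathfrak M[\varphi]=\lim_{T\to\infty}\frac1T\sup_{s\ge0}\int_s^{s+T}\varphi$$
exists by subadditivity. If $\mathfrak M[\varphi]<0$, the integrals of $\varphi$ over all intervals have a common upper bound. The function $v\mapsto\mathfrak M[d-v\gamma]$ has difference quotients in $[-L,-1/L]$. So it has a unique zero $v^*$, which agrees with the definition in Section 1. When $v^*<\kappa$ we put
$$\alpha=\kappa/v^*\ \text{ if }v^*>0,\qquad \alpha=\infty\ \text{ if }v^*\le0.$$

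The first estimate holds for every drift, including one that repeatedly brings the walk close to a barrier and takes it away again.

**Lemma 2.** *Disregard killing. For all $t$ and all integers $n,y$ and $R\ge1$, the expected time that $Y$ spends in $(y,y+R]$ before entering $(-\infty,y]$ is at most $KR^3$, where $K=K(b,L)$. The same holds for $[y-R,y)$ and $[y,\infty)$.*

**Proof.** Take $y=0$ and let $\tau$ be the entrance time. Let $O(R)$ be the expected time in question, and put $\Theta=\sup_RO(R)/R^3$. Since $\Theta\le t$, it is finite.

Let $R\ge2$ and $T=LR^3+2$. In a window $[u-T,u]$ we have $\Lambda\ge R^3$. Call $i$ typical if $|i-\Lambda|\le\Lambda/(2R)$. The value of $N$ is atypical with probability at most $2e^{-R/12}$. For typical $i$, the numbers $i\pm R$ lie within $\Lambda/R$ of $\Lambda$, so
$$\frac{P(N=i+R)}{P(N=i)}\ge(1+1/R)^{-R}\ge\frac14,\qquad \frac{P(N=i-R)}{P(N=i)}\ge(1-1/R)^R\ge\frac14.$$

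Increasing $N$ by $R$, with the other counts fixed, moves an endpoint in $[1,R]$ into $(-\infty,0]$. We apply this to typical $N$, and the Cauchy–Schwarz inequality to atypical $N$. For $z\ge1$ this gives
$$P(1\le z-Z\le R)\le4P(z-Z\le0)+2e^{-R/24}\psi_T(z-R).$$
Multiply by $P(Y(u-T)=z,\ \tau>u-T)$ and sum over $z$. The first term on the right becomes at most $4P(u-T<\tau\le u)$, whose integral over $u$ is at most $4T$. The times $u<T$ contribute at most $T$ to $O(R)$. The expected time at $z$ before $\tau$ is at most $\Theta z^3$. Hence (2.6) gives
$$O(R)\le5T+KT^4e^{-R/24}\,\Theta.$$

For $R\ge R_0(b,L)$ the coefficient of $\Theta$ is at most $1/2$. For $R<R_0$ we use $O(R)\le O(R_0)$. Thus $\Theta\le K+\Theta/2$, which proves the first claim. For the second, decrease $N$ by $R$ instead. ∎

In the next two lemmas we fix $t$ and $n>m\ge\ell$, and put
$$g_z(u)=E\big[e^{-\Gamma(u)};\,Y(u)=z,\ \tau_m>u\big],\qquad G_z=\int_0^tg_z,\qquad \Delta_x=\sum_{|y-x|\le b}\int_0^t|g_y-g_x|.$$

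**Lemma 3.** *For every $\delta>0$ there are an integer $M>b$ and $\varepsilon_0>0$, depending only on $\delta,b,L$, with the following property. If $\int_i^{i+1}\gamma_z\le\varepsilon_0$ for all $i$ and all $z>m$, then*
$$\Delta_x\le\delta(1+G_x)\qquad\text{for }m+M\le x\le n-M.$$

**Proof.** Let $I=[x-b,x+b]$ and $G_I=\sum_{y\in I}G_y$. The walk cannot jump over $I$. Each excursion outside $I$ begins at time $0$ or at an exit from $I$. The expected number of exits before killing or stopping is at most $LG_I$. By the strong Markov property and Lemma 2,
$$G_z\le K(1+|z-x|)^3(1+G_I)\qquad\text{for all }z.\tag{3.2}$$

Fix $\zeta\in(0,1)$ and $T\ge L+4$. For $u\ge T$ consider the window $[u-T,u]$, and put
$$\hat g_y(u)=\sum_zg_z(u-T)P(z-Z=y).$$
In this window the walk visits at most $J+1$ levels, and the total killing intensity at each level above $m$ is at most $\varepsilon_0(T+2)$. To enter $(-\infty,m]$ and then finish in $I$, it needs $bJ\ge M-b$. So, for $y\in I$,
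$$0\le\hat g_y(u)-g_y(u)\le\sum_zg_z(u-T)E[\xi_1;\ z-Z=y],$$
where $\xi_1=\varepsilon_0(T+2)(J+1)+1_{\{bJ\ge M-b\}}$.

The Poisson identity $E\varphi(N+1)=E[N\varphi(N)]/\Lambda$ gives $P(z-Z=y+1)=E[N/\Lambda;\ z-Z=y]$. Therefore
$$|\hat g_{y+1}(u)-\hat g_y(u)|\le\zeta\hat g_y(u)+\sum_zg_z(u-T)E[\xi_2;\ z-Z=y],$$
where $\xi_2=|N/\Lambda-1|\,1_{\{|N/\Lambda-1|>\zeta\}}$.

By (2.6), the Chernoff bound and the boundedness of the fourth moment of $N/\Lambda$, the $L^2$-norms of $\xi_1$ and $\xi_2$ are at most $K\chi$, where
$$\chi=\varepsilon_0T^2+\psi_T(M-b)+e^{-\zeta^2T/(24L)}.$$
The event $z-Z=y$ requires $bJ\ge|z-y|$. So for $y,y+1\in I$ and $u\ge T$, the Cauchy–Schwarz inequality gives
$$|g_{y+1}(u)-g_y(u)|\le\zeta g_y(u)+K\chi\sum_zg_z(u-T)\,\psi_T(|z-x|-b).$$
For $u<T$ and $y\in I$ we have $g_y(u)\le\psi_T(M-b)\le\chi$. Integrating, and using (3.2) and (2.6), we obtain
$$\Delta_x\le K(\zeta+\chi T^4)(1+G_I),\qquad K=K(b,L).$$

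The coefficient can be made arbitrarily small by choosing first $\zeta$, then $T$, and finally $M$ and $\varepsilon_0$. Since $G_I\le(2b+1)G_x+\Delta_x$, the lemma follows. ∎

**Lemma 4.** *Let $v>0$, $B\ge0$ and $0<\theta<1/v$. There is $\varepsilon=\varepsilon(b,L,v,B,\theta)>0$ with the following property. Let $\gamma$ satisfy the bounds in (C1), let $c'_x\in[0,\varepsilon]$, and suppose that*
$$\int_s^{s'}(d-v\gamma)\le B\quad\text{for all }s\le s',\qquad \int_i^{i+1}\gamma_x\ge c'_x\int_i^{i+1}\gamma\quad\text{for all }i\ge0,\ x\ge1.\tag{3.3}$$
*Then $Q_n^m(t)\le\exp\big(1-\theta\sum_{m<x\le n}c'_x\big)$ for all $t$ and $n>m\ge\ell$.*

**Proof.** Decreasing $\gamma_x$ increases $Q_n^m$, so we may assume equality in the second condition. Let $\delta\le1/(4L)$, take $M,\varepsilon_0$ from Lemma 3, and let $\varepsilon\le\min(\delta,\varepsilon_0/L)$. Write $q=Q_n^m(t)$.

*Step 1: one level.* Let $m+M\le x\le n-M$ and $c'_x>0$. Put $\varphi=\gamma_x/c'_x$ and $S_x=\int_0^t\tilde\varphi g_x$. Then $c'_xS_x$ is the probability that the walk is killed at $x$ before it is stopped.

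Count the jumps from $[x,\infty)$ to $(-\infty,x)$, and subtract the number of jumps in the opposite direction. The result is $0$ or $1$, and it is $1$ if the walk descends to $m$ alive. Taking expectations gives
$$q\le\int_0^t\Big(\sum_{j>0}\tilde a_j\sum_{y=x}^{x+j-1}g_y-\sum_{j<0}\tilde a_j\sum_{y=x+j}^{x-1}g_y\Big)\le\int_0^t\tilde d\,g_x+L\Delta_x.$$
Also $g_x(0)=0$ and $g_x'=\sum_j\tilde a_j(g_{x+j}-g_x)-\tilde\gamma_xg_x$. Hence $\int_0^t|g_x'|\le L\Delta_x+\delta S_x$.

Suppose that a bounded function $f$ has integral at most $B'$ over every subinterval of $[0,t]$. Then $F(u)=\max_{u\le u'\le t}\int_u^{u'}f$ is Lipschitz, with $0\le F\le B'$, $F(t)=0$ and $F'\le-f$ almost everywhere. Integration by parts gives
$$\int_0^tfg_x\le\int_0^tFg_x'\le B'\int_0^t|g_x'|.$$
The integrals of $\varphi$ and $\gamma$ over any interval differ by at most $2L$. We may thus take $f=\tilde d-v\tilde\varphi$ with $B'=B+2Lv$. We may also take $f=1-L\tilde\varphi$ with $B'=2$. This gives
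$$q\le vS_x+(B+2Lv+1)(L\Delta_x+\delta S_x),\qquad G_x\le LS_x+2(L\Delta_x+\delta S_x).$$

By Lemma 3, the second inequality implies $G_x\le1+2(L+1)S_x$. The first then yields
$$S_x\ge\frac{q-K_0\delta}{v+K_0\delta},\qquad K_0=K_0(L,v,B).\tag{3.4}$$

*Step 2: one block of levels.* Choose $\theta_1\in(\theta,1/v)$ and $D>0$ with $\theta_1(v+D)<1$. Fix $\delta$ so small that $(1-\theta_1D-K_0\delta)/(v+K_0\delta)\ge\theta_1$. Then fix $\varepsilon$ so small that $D'=D+(2M+b)\varepsilon$ satisfies $\theta D'\le\theta_1D$. We claim that
$$\sum_{m<x\le n}c'_x\ge D+2M\varepsilon\quad\Longrightarrow\quad q\le1-\theta_1D\le e^{-\theta D'}.\tag{3.5}$$
Indeed, if $q>1-\theta_1D$, then (3.4) gives $S_x\ge\theta_1$ at every level considered in Step 1. The sum of $c'_x$ over these levels is at least $D$. Hence $1-q\ge\sum c'_xS_x\ge\theta_1D$, a contradiction.

*Step 3: iteration.* Suppose that $S=\sum_{m<x\le n}c'_x\ge D'$. Let $m'\ge m$ be the largest level with $\sum_{m'<x\le n}c'_x\ge D+2M\varepsilon$. By (3.5), the walk descends to $m'$ alive with probability at most $e^{-\theta D'}$. It then occupies a level $n'>m'-b$, so $\sum_{n'<x\le n}c'_x\le D'$.

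Since (3.5) holds for all $t$, the strong Markov property allows us to repeat this $\lfloor S/D'\rfloor$ times. As $\theta D'<1$, we get $q\le e^{1-\theta S}$. ∎

For a positive sequence $\mathbf w$ put $\|\mathbf f\|_w=\sup_n|f_n|/w_n$.

**Lemma 5.** *Assume (C1), (C2), $v^*<\kappa$ and $1<\nu<\alpha$. There is a nonincreasing sequence $0<w_n\le K(n+2)^{-\nu}$, $n\ge-1$, with bounded ratios $w_n/w_{n+1}$, such that*
$$Q_n(t)\le Kw_n,\qquad V(t,s)\mathbf w\le K\mathbf w,\qquad \|U(t,s)\mathbf f\|_w\le K\|\mathbf f\|_w.\tag{3.6}$$

**Proof.** We first construct $\mathbf w$ so that, for some $p>1$,
$$Q_n^m(t)\le K(w_n/w_m)^p,\qquad n>m\ge\ell.\tag{3.7}$$

Let $v^*\ge0$. Choose $v>v^*$, $\theta>0$ and $p>1$ with $\theta\kappa>\nu$ and $p\theta<1/v$. The first condition in (3.3) holds for some $B$. Apply Lemma 4 with $p\theta$ in place of $\theta$ and $c'_x=\min(c_x,\varepsilon)$. Put $w_n=\exp(-\theta\sum_{1\le x\le n}c'_x)$. Then (3.7) holds, and (C2) gives the required decay of $w_n$.

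Let $v^*<0$, so that $\mathfrak M[d]<0$. For small $\theta>0$ we have $\sum_ja_j(e^{\theta j}-1)\le\theta(d+\theta b^2L)$, and the right side has negative upper mean. The maximal inequality for the exponential martingale of $Y$ gives $Q_n^m\le Ke^{-\theta(n-m)}$. Take $w_n=e^{-\theta n/2}$ and $p=2$.

The first bound in (3.6) follows from (3.7). For the second, let $\xi=w_{Y(t-s)}/w_n$ if the walk is alive at time $t-s<\tau_\ell$, and $\xi=0$ otherwise. By (3.7), $P(\xi\ge y)\le Ky^{-p}$ for $y>1$. So $(V(t,s)\mathbf w)_n/w_n=E\xi\le K$. The third bound follows from (2.5) for $n>\ell$, and from $\|U(t,s)\mathbf f\|\le\|\mathbf f\|\le K\|\mathbf f\|_w$ for $n\le\ell$. ∎

We now prove a matching lower bound.

**Lemma 6.** *Assume (C1) and $v^*>0$, and let $\theta>1/v^*$. Consider an initial distribution for which $\{\mathbf p(t)\}$ is a tight family. For a large integer $R$ put $H=3LR/v^*+2$. There are arbitrarily large $t$ with $\int_{t-H}^t(d-v^*\gamma)\ge-1$, and for all sufficiently large such $t$,*
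$$P(R\le X(t)<2R)\ge K^{-1}R\,e^{-\theta C_{3R}}.\tag{3.8}$$

**Proof.** Such $t$ exist, since otherwise $\mathfrak M[d-v^*\gamma]\le-1/H$. By tightness and Lemma 1, $p_m(s)\ge K^{-1}$ for all $m\in[k,\ell]$ and all large $s$.

Since $\mathfrak M[d-v^*\gamma]=0$, the integral of $d-v^*\gamma$ over any interval of length at most $H$ is bounded above by $o(R)$. Apply this to both $[t-H,t-u]$ and $[t-u,t]$. We find that $|\int_{t-u}^t(d-v^*\gamma)|=o(R)$ uniformly in $u\le H$.

Realize the walks from all $n\in[R,2R)$ as $n-Z(u)$, with one process $Z$. Its mean is $\int_0^u\tilde d$, and its variance is at most $b^2LH$. Fix $\delta\in(0,1)$ with $(1+2\delta)/v^*<\theta$. By Kolmogorov's inequality, for large $R$ the event
$$\Big|Z(u)-v^*\int_0^u\tilde\gamma\Big|\le\delta R\quad\text{for all }u\le H$$
has probability at least $1/2$. On this event all the walks have $\tau_\ell\le H$ and stay below $3R$ until then.

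At each time, at most one of the walks occupies a given level $x$. This requires $R\le x+Z(u)<2R$. All such times lie in an interval over which $\tilde\gamma$ has integral at most $(1+2\delta)R/v^*$. By (C1), the values of $\Gamma(\tau_\ell)$ for the $R$ walks therefore have sum at most
$$C_{3R}\big((1+2\delta)R/v^*+2L\big)\le\theta RC_{3R}.$$
By Jensen's inequality, the values of $e^{-\Gamma(\tau_\ell)}$ have sum at least $Re^{-\theta C_{3R}}$. Now (2.4) gives (3.8). ∎

We can now state the main result.

**Theorem 2.** *Assume (A1)–(A3) and (C1).*

*(i) If $v^*>\kappa$, then $\{\mathbf p(t)\}$ is not a tight family for any initial distribution.*

*(ii) If $v^*<\kappa$ and (C2) holds, then $X(t)$ is ergodic. For every initial state,*
$$\limsup_{R\to\infty}\frac{\log\limsup_{t\to\infty}P(X(t)\ge R)}{\log R}=1-\alpha.\tag{3.9}$$

**Proof.** If $\kappa<\infty$, there is a sequence $R\to\infty$ along which $C_{3R}\le(\kappa+o(1))\log R$. Along it, the right side of (3.8) is at least $R^{1-\theta\kappa-o(1)}$. In case (i) we can choose $\theta>1/v^*$ with $\theta\kappa<1$. Tightness would then give probabilities greater than one.

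In case (ii), Lemma 5 gives (3.1), and hence ergodicity. It also gives $\sup_tP(X(t)\ge R)\le KR^{1-\nu}$ for every $\nu\in(1,\alpha)$. For finite $\alpha$, the opposite inequality in (3.9) follows from (3.8) by letting $\theta\downarrow1/v^*$. ∎

**Corollary 2.** *Fix catastrophe intensities satisfying (C1). The queue is ergodic for all arrival, service and repair intensities satisfying (A1)–(A3) with some $L$ if and only if*
$$\frac{c_1+\dots+c_n}{\log n}\to\infty.$$

Indeed, $\kappa=\infty$ implies (C2) and $v^*<\kappa$, while a finite $\kappa$ is exceeded by a large constant arrival intensity. This is the exact replacement for the condition $\inf_nc_n>0$ when no exponential rate is required.

## 4 Bounds on the rate of convergence

In this section and the next, the assumptions of Theorem 2(ii) are in force. Call the queue *persistently overloaded* if $\mathfrak M[-d]<0$. This includes every periodic queue with positive mean drift. Put
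$$\sigma^*=\alpha-1\ \text{ for a persistently overloaded queue},\qquad \sigma^*=\frac{\alpha-1}2\ \text{ otherwise}.$$
We measure the memory of the queue by
$$\omega(T)=\sup_{s\ge0}\|U(s+T,0)\mathbf e_0-U(s+T,s)\mathbf e_0\|.$$
This is the largest error made by starting the computation from an empty queue $T$ time units before the moment of interest.

**Theorem 3.** *Let $0<\sigma<\sigma^*$, and take $\mathbf w$ from Lemma 5 with $\nu<\alpha$ large enough. For every $\mathbf f$ with zero sum,*
$$\|U(t,s)\mathbf f\|\le K(1+t-s)^{-\sigma}\|\mathbf f\|_w.\tag{4.1}$$
*Moreover,*
$$1-\alpha\le\limsup_{T\to\infty}\frac{\log\omega(T)}{\log T}\le-\sigma^*.\tag{4.2}$$

**Proof.** Put $W(R)=\sum_{n>R}w_n\le KR^{1-\nu}$. We first show that, for large $T$,
$$\|V(s+T,s)\mathbf w\|\le KT^{-\sigma}.\tag{4.3}$$
The $(n,z)$ entry of $V$ over any window is at most $P(z+Z=n)$.

For a persistently overloaded queue, the exponential Chebyshev inequality gives $P(Z\le cT)\le e^{-c'T}$ for some $c,c'>0$. By (3.6), the left side of (4.3) is at most $KW(cT)+Ke^{-c'T}$. This suffices if $\nu-1\ge\sigma$.

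In general, choose $\nu$ and $\delta>0$ with $(\nu-1)(1/2-\delta)\ge\sigma$, and an integer $m\ge\sigma/\delta$. Put $R=T^{1/2-\delta}$ and $\mathbf z_i=V(s+iT/m,s)\mathbf w\le K\mathbf w$. Over a window of length $T/m$, the atoms of $N$, and hence those of $Z$, are at most $KT^{-1/2}$. Splitting the levels at $R$ gives
$$\|\mathbf z_{i+1}\|\le KW(R)+KT^{-\delta}\|\mathbf z_i\|.$$
After $m$ steps we obtain (4.3).

Now let $\|\mathbf f\|_w=1$, $\mathbf f(t)=U(t,s)\mathbf f$ and $F(T)=\|\mathbf f(s+T)\|$. The function $F$ is nonincreasing. Apply (2.5) from time $s+T$, together with (3.6) and (4.3). For $t\ge s+2T$ and any $R\ge\ell$,
$$\sum_{n>R}|f_n(t)|\le KT^{-\sigma}+KW(R)F(T).$$
Then (2.3) on $[s+2T,s+3T]$ gives
$$F(3T)\le\big((1-\rho)^{\lfloor T/h\rfloor}+KW(R)\big)F(T)+KT^{-\sigma}.$$
Fix $R$ so large that the bracket is at most $3^{-\sigma-1}$ for all large $T$. Then $(3T)^\sigma F(3T)\le\frac13T^\sigma F(T)+K$. So $T^\sigma F(T)$ is bounded, which proves (4.1). Taking $\mathbf f=U(s,0)\mathbf e_0-\mathbf e_0$ gives the upper bound in (4.2).

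For the lower bound, note that the number of upward jumps in time $T$ is dominated by a Poisson variable with mean $LT$. As in (2.6),
$$P(X(s+T)\ge R\mid X(s)\le0)\le e^{-R/(2b)}\qquad\text{for }T\le R/(4bL).\tag{4.4}$$
Hence $\omega(R/(4bL))\ge\limsup_tP(X(t)\ge R\mid X(0)=0)-e^{-R/(2b)}$, and (3.9) applies. ∎

If $|f_n|\le K(n+2)^{-\nu}$ with $\nu>2$, splitting the sum at $\|\mathbf f\|^{-1/(\nu-1)}$ gives
$$\sum_{n\ge1}n|f_n|\le K\|\mathbf f\|^{(\nu-2)/(\nu-1)}.\tag{4.5}$$

**Corollary 3.** *(i) If $\alpha>2$, then $E(t,0)$ is bounded and is the limiting mean, that is, $E(t,j)-E(t,0)\to0$ for every $j$. If $\alpha<2$, then $E(t,0)$ is unbounded.*

*(ii) If all intensities are 1-periodic and $\int_0^1d>0$, there is a 1-periodic limiting regime $\boldsymbol\pi(t)$, and*
$$\limsup_{t\to\infty}\frac{\log\|U(t,0)\mathbf e_0-\boldsymbol\pi(t)\|}{\log t}=1-\alpha.$$

**Proof.** Part (i) follows from (3.6), (4.5) and (3.9).

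In (ii), periodicity gives $\|U(t+i,0)\mathbf e_0-U(t,0)\mathbf e_0\|\le\omega(t)$ for integers $i\ge0$. So $\boldsymbol\pi(t)=\lim_iU(t+i,0)\mathbf e_0$ exists, and the upper bound follows from (4.2). For the lower bound, choose $t\in[R/(4bL)-1,R/(4bL)]$ maximizing $\sum_{n\ge R}\pi_n(t)$, and use (3.9) and (4.4). ∎

## 5 Perturbation bounds

Let $\bar X(t)$ be a queue of the same structure, with the same $b$ and $k$, and with transposed intensity matrix $\bar A(t)$. Assume that each of its transition intensities differs from that of $X(t)$ by at most $\hat\epsilon$, and that
$$\bar\gamma_n(t)\ge(1-\hat\epsilon)\gamma_n(t).\tag{5.1}$$
A condition of this kind is needed. If $\gamma_n(t)=c_n\to0$ and $v^*>0$, then by Theorem 2(i) the perturbation $\bar\gamma_n=\max(c_n-\hat\epsilon,0)$ destroys tightness for every $\hat\epsilon>0$.

**Theorem 4.** *Under the assumptions of Theorem 2(ii), let $0<\sigma<\sigma^*$ and $\sigma\ne1$. For sufficiently small $\hat\epsilon$, every such perturbed queue is ergodic, and for all initial distributions*
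$$\limsup_{t\to\infty}\|\mathbf p(t)-\bar{\mathbf p}(t)\|\le K\hat\epsilon^{\,\min(1,\sigma)}.\tag{5.2}$$
*If $2<\nu<\alpha$, then also*
$$\limsup_{t\to\infty}|E(t,0)-\bar E(t,0)|\le K\hat\epsilon^{\,\min(1,\sigma)(\nu-2)/(\nu-1)}.\tag{5.3}$$
*The constants do not depend on the perturbation. Conversely, if $\alpha<\infty$, then for the perturbation $\bar\gamma_n=\gamma_n+\hat\epsilon$ the left side of (5.2) is at least $\hat\epsilon^{\,\alpha-1+o(1)}$ along a sequence $\hat\epsilon\to0$.*

**Proof.** For small $\hat\epsilon$, the perturbed queue satisfies (A1)–(A3) with $2L$, and $\bar d\le d+b(b+1)\hat\epsilon$.

If $v^*\ge0$, take $v$ as in the proof of Lemma 5. Choose $\epsilon_1\in(0,1/2)$ such that
$$\mathfrak M\big[d+b(b+1)\epsilon_1-v(1-\epsilon_1)\gamma\big]<0.$$
For $\hat\epsilon\le\epsilon_1$, both queues satisfy (3.3) with $(1-\epsilon_1)\gamma$ in place of $\gamma$ and with a common $B$. If $v^*<0$, the martingale bound in that proof holds for both queues with a common $\theta$. In either case Lemma 5 holds for both queues with the same weights and constants. In particular, $\bar X$ is ergodic, and we may start both queues from $0$.

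The vector $(A-\bar A)\bar{\mathbf p}$ has zero sum. Since $\|\bar{\mathbf p}\|_w\le K$ and the ratios $w_n/w_{n+1}$ are bounded, its $w$-norm is at most $K\hat\epsilon$. We have
$$(\mathbf p-\bar{\mathbf p})(t)=U(t,t-T)(\mathbf p-\bar{\mathbf p})(t-T)+\int_{t-T}^tU(t,s)\big(A(s)-\bar A(s)\big)\bar{\mathbf p}(s)\,ds.$$
By (4.1), the norm of this vector is at most $KT^{-\sigma}+K\hat\epsilon\int_0^T(1+s)^{-\sigma}ds$. Taking $T=1/\hat\epsilon$ proves (5.2), and (4.5) gives (5.3).

For the converse, realize the added catastrophes by an independent Poisson clock of rate $\hat\epsilon$, each ring of which sends the queue to $r$. Conditioning on the last ring and using (4.4), we get for large $t$
$$P(\bar X(t)\ge R)\le e^{-\hat\epsilon R/(4bL)}+e^{-R/(2b)}.$$
For $\hat\epsilon=R^{-1}\log^2R$, this decays faster than every power of $R$. Comparison with (3.9) completes the proof. ∎

## 6 Examples

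**Example 1.** Take the traffic of Example 1 in [1]:
$$\lambda(t)=10+10\sin2\pi t,\qquad \beta(t)=0.7,\qquad \mu(t)=2+\cos2\pi t,\qquad \eta(t)=3+\sin2\pi t.$$
Let $\gamma_n(t)=c_n(2+0.5\cos2\pi t)$; in [1] all $c_n$ equal $1$. Here $v^*=(7-2)/2=2.5$. For any $c_n\to0$ with finite $\kappa$ we have $\alpha=0.4\kappa$, and our results give the following picture.

| | Ergodic | Mean | Optimal perturbation order |
|---|---|---|---|
| $\kappa<2.5$ | no | unbounded | not applicable |
| $2.5<\kappa<5$ | yes | unbounded | $\hat\epsilon^{\,0.4\kappa-1+o(1)}$ |
| $\kappa>5$ | yes | bounded | at most $K\hat\epsilon$ |

In the last two rows the convergence exponent is $0.4\kappa-1$.

The table applies to $c_n=\kappa/n$. It applies equally when $c_n=c/i$ for $2^{2^i}\le n<2^{2^i}+i2^i$, $i\ge1$, and $c_n=0$ elsewhere. Then $\kappa=c/\log2$, although catastrophes are possible at only $O(\log n\log\log n)$ of the first $n$ levels.

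**Example 2.** We show that the exponent $(\alpha-1)/2$ is attained. Fix $\alpha>1$ and let $\mu=\eta=\beta=\gamma=1$. Put $R_i=10^{i^2}$ and $T_i=R_i^2/4$ for $i\ge1$. Let $\gamma_n=0$ for $n=0$ and on the intervals $[R_i,5R_i]$, and let $\gamma_n=\alpha/n$ elsewhere. Then $\kappa=\alpha$.

A cycle of type $i$ consists of a period of length $T_i$ with $\lambda=2$, followed by a period of length $T_i$ with $\lambda=1$. Concatenate cycles so that every type occurs infinitely often. Then $v^*=1$, and the queue is ergodic.

By Lemma 6, at the middle of a late cycle of type $i$ the queue lies in $[2R_i,4R_i)$ with probability at least $R_i^{1-\alpha-o(1)}$. By Kolmogorov's inequality, it then stays in $[R_i,5R_i]$ until the end of the cycle with probability at least $1/2$.

On the other hand, the queue with $\lambda\equiv1$ has $v^*=0$. When it starts from $0$ or $r$, Lemma 5 shows that its tail decays faster than every power, uniformly in time. Hence
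$$\omega(T_i)\ge T_i^{-(\alpha-1)/2-o(1)}.$$

Now add catastrophes at rate $\hat\epsilon=T_i^{-1}\log^2T_i$. The added clock rings in the second half of a cycle of type $i$ with probability $1-e^{-\log^2T_i}$. Conditioning on the last ring, the same comparison gives
$$\limsup_{t\to\infty}\|\mathbf p(t)-\bar{\mathbf p}(t)\|\ge\hat\epsilon^{\,(\alpha-1)/2+o(1)}.$$
Thus for $2<\alpha<3$ this queue has a bounded limiting mean but no linear perturbation bound. By Theorem 4, a periodic queue with the same $\alpha$ has both.

**Example 3.** Condition (C2) cannot be omitted from Theorem 2(ii). Let $\lambda\beta=2.2$ and $\mu=\eta=\gamma=1$. Let $\gamma_n=1$ if $n$ is a power of $2$, and $\gamma_n=0$ otherwise. Then $v^*=1.2<\kappa=1/\log2$.

The unkilled reversed walk from $2^i$ spends an exponential total time with mean $1/1.2$ at that level. It reaches $2^{i-1}$ almost surely, and it reaches $2^{i+1}$ with probability $o(1)$. With $q_n$ as in Corollary 1, we get $q_{2^i}/q_{2^{i-1}}\ge1.2/2.2-o(1)$. Since $1.2/2.2>1/2$ and $q_n$ is nonincreasing, $\sum q_n=\infty$. By Theorem 1, the queue is not ergodic.
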